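\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Open Question}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof that EFX and PO Allocations Exist\\
for Two Types of Positively Valued Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible goods of two types are divided among $n$ agents
with positive additive valuations. Davidiuk, Dementiev, Ignatiev and Sagunov
showed that some allocation is both envy-free up to any good (EFX) and Pareto
optimal (PO). With unit-cost arithmetic, they find one in
$\Oh(n\log n+\log m)$ time, or in $\Oh(\log n+\log m)$ time if the agents are
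already sorted by their value ratios.

We give a short, self-contained proof of this theorem, including both time
bounds. One binary search on an explicit integer function decides who receives
the goods of one type. Goods of the other type compensate the agents who
received too few, and the rest are handed out greedily. A counting argument
replaces the original case analysis of envy.
\end{abstract}

\section{Introduction}

In fair division one looks for an allocation that treats the agents equitably
and wastes nothing. With indivisible goods, envy cannot always be avoided: two
agents may want the same single good. Envy-freeness up to one good
\cite{Lipton,Budish} therefore tolerates envy that disappears when a suitable
good is deleted from the envied bundle. Envy-freeness up to any good (EFX)
\cite{Caragiannis} asks that it disappear whichever good is deleted.

For additive valuations, EFX allocations are known to exist for two agents
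\cite{PR}, for three agents \cite{CGM}, and for any number of agents when the
goods are of two types \cite{GMV}. Pareto optimality (PO) is a real additional
requirement, since it can conflict with EFX even when all values are positive
\cite{MRT}. Davidiuk, Dementiev, Ignatiev and Sagunov \cite{DDIS} proved that
there is no such conflict for two types of positively valued goods.

Their proof searches a family of \emph{split allocations}. It shows that envy
in a split allocation points in only one direction, determines this direction
at both ends of the family, and bounds the supply at a point where the
direction changes. At that point it switches to a second construction, the
\emph{reallocation}, whose fairness is checked by a long case analysis.
Davidiuk and Ignatiev \cite{DI} later proved existence for the larger class of
positive personalized bivalued valuations. They repeatedly adjust personal
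prices on a directed graph and transfer goods along its paths. Their algorithm
takes $\Oh(n^2m^2)$ operations, so it does not recover the time bounds of
\cite{DDIS}.

\paragraph{Our Contribution.}
We reprove the theorem of \cite{DDIS} for two types of goods and positive
additive valuations, with the same time bounds (Theorem~\ref{thm:main}).

The agents take goods of type~2 subject to almost equal quotas, $d$ or $d+1$,
starting with those who value this type most relative to type~1. Anyone left
with fewer than $d$ goods is owed compensation in goods of type~1. We raise the
quotas one unit at a time and stop just before the total compensation exceeds
the supply. We pay the compensation and give each remaining good to a currently
poorest agent. The only possible obstacle is that an agent who filled her quota
collects too many goods of type~1. But then there would have been enough goods
to pay for the next step as well.

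This last observation is Lemma~\ref{lem:crossing}, the core of the proof. The
argument uses one construction and one search, and it never examines the envy
in an intermediate allocation. Instances with fewer goods than agents need no
separate treatment.

\paragraph{Example: three agents.}
There are $13$ goods of type~1, each worth $1$ to everybody, and $3$ goods of
type~2, each worth $2$, $3.5$ and $5$ to agents $1$, $2$ and $3$ respectively.
Table~\ref{tab:example} lists the steps. Compensation is paid at the highest
value of a type-2 good among the agents who are owed it, and is rounded up.
The last affordable row has quotas $(2,2,2)$. Two goods remain, and they go to
agents $1$ and $3$, whose bundles are the poorest in the eyes of agent~$2$. The
final bundles, written as counts of the two types, are $(8,0)$, $(4,1)$ and
$(1,2)$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
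\hline
Quotas & $d$ & Goods of type 2 & Rate & Compensation & Total\\
\hline
$(1,1,1)$ & $1$ & $(1,1,1)$ & $0$   & $(0,0,0)$ & $0$\\
$(1,1,2)$ & $1$ & $(0,1,2)$ & $2$   & $(2,0,0)$ & $2$\\
$(1,2,2)$ & $1$ & $(0,1,2)$ & $2$   & $(2,0,0)$ & $2$\\
$(2,2,2)$ & $2$ & $(0,1,2)$ & $3.5$ & $(7,4,0)$ & $11$\\
$(2,2,3)$ & $2$ & $(0,0,3)$ & $3.5$ & $(7,7,0)$ & $14$\\
\hline
\end{tabular}
\caption{Raising the quotas until the compensation exceeds $13$.}
\label{tab:example}
\end{table}

\paragraph{Additional Related Work.}
Several of our ingredients are due to others. Sorting the agents by value ratio
and splitting them at a pivot was used for two types of chores by Aziz et
al.\ \cite{ALRS}. The preprocessing, the notion of a proper allocation and its
Pareto optimality come from \cite{DDIS}, and our distributions of type~2 are
essentially those of the split allocations. Certifying fairness and efficiency
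by prices follows Barman, Krishnamurthy and Vaish \cite{BKV}. Our
Lemma~\ref{lem:price} and its use for EFX are a two-type form of
\cite[Lemma~2 and Proposition~3]{DI}. Topping bundles up to a common level
occurs in both \cite{DDIS} and \cite{DI}.

The closest construction is that of Davidiuk, Dementiev and Ignatiev \cite{DDI}
for two types of chores. They allocate one type greedily at the pivot's ratio
(\emph{water filling}), implement this in constant time, and use binary search
without monotonicity. We use all three devices. Their analysis compares two
runs of water filling through an injection and handles a change of pivot
separately. What we add is the quota sequence with its compensation test, and
the counting proof of Lemma~\ref{lem:crossing}. With these, water filling is
run once and all steps of the sequence are treated alike.

Without the efficiency requirement, EFX existence has recently been extended to
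three types of goods; see Song \cite{Song}, who also gives a price-based proof
of EFX existence for two types. We use none of the cited results as a black
box.

\paragraph{Setting.}
The agents are $1,\dots,n$. There are $m_1$ goods of type~1 and $m_2$ goods of
type~2, and $m=m_1+m_2$. A bundle is a pair $(a,b)$ of nonnegative integers
counting the two types. Agent $i$ values it at
$v_i(a,b)=a\,v_{i,1}+b\,v_{i,2}$, where $v_{i,1},v_{i,2}>0$. An allocation $X$
consists of bundles $X_i=(a_i,b_i)$ with $\sum_i a_i=m_1$ and
$\sum_i b_i=m_2$. We write $x^+=\max\{x,0\}$. As in \cite{DDIS}, arithmetic,
comparisons, rounding and access to an input value take constant time.

\begin{definition}[EFX]
An allocation $X$ is EFX if $v_i(X_j\setminus g)\le v_i(X_i)$ for all agents
$i,j$ and all goods $g$ in $X_j$.
\end{definition}

\begin{definition}[PO]
An allocation $Y$ \emph{dominates} $X$ if $v_i(Y_i)\ge v_i(X_i)$ for every $i$,
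with at least one inequality strict. An undominated allocation is PO.
\end{definition}

\section{The Setup}

This section describes the construction and states three lemmas.
Section~\ref{sec:algorithm} derives the theorem from them, and
Sections~\ref{sec:po}--\ref{sec:crossing} prove them.

\paragraph{Input preprocessing.}
If one type is absent, divide the goods as evenly as possible. This is EFX, and
it is PO because nobody can gain a good unless somebody loses one. So assume
$m_1,m_2\ge1$. Put $r_i=v_{i,2}/v_{i,1}$. After scaling the valuations and
sorting the agents,
\[
v_i(a,b)=a+r_ib,\qquad 0<r_1\le\dots\le r_n.
\]
Let $n_1$ be the number of agents with $r_i<1$, and let $n_2=n-n_1$. We may
assume that
\begin{equation}\label{eq:orient}
n_1m_2\le n_2m_1.
\end{equation}
Indeed, if this fails, exchange the names of the types. The new group sizes
satisfy $\bar n_1\le n_2$ and $\bar n_2\ge n_1$, so
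$\bar n_1m_1\le n_2m_1<n_1m_2\le\bar n_2m_2$, which is \eqref{eq:orient} for
the renamed instance. Note that \eqref{eq:orient} forces $n_2>0$, and hence
$r_n\ge1$.

\paragraph{Proper allocations.}
Once an agent $t$ is chosen as the \emph{pivot}, we call her valuation
$p(a,b)=a+r_tb$ the \emph{price}.

\begin{definition}[Proper allocation \cite{DDIS}]
An allocation is \emph{proper with pivot $t$} if $b_i=0$ for all $i<t$ and
$a_i<r_t$ for all $i>t$.
\end{definition}

\begin{lemma}\label{lem:price}
Let $X$ be proper with pivot $t$. For every agent $i$ and bundle $Z$, if
$v_i(Z)\ge v_i(X_i)$ then $p(Z)\ge p(X_i)$, and if $v_i(Z)>v_i(X_i)$ then
$p(Z)>p(X_i)$. Consequently, $X$ is PO.
\end{lemma}

\paragraph{Stages and demand.}
A single integer, the sum of the quotas, determines who gets the goods of
type~2.

\begin{definition}[Stage]
Let $s\ge m_2$ be an integer, and write $s=dn+e$ with $0\le e<n$. At
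\emph{stage $s$}, the last $e$ agents have \emph{quota} $d+1$ and the others
have quota $d$. In the order $n,n-1,\dots,1$, each agent takes goods of type~2
until her quota is filled or none are left. Let $b_i$ be the number that agent
$i$ takes. The pivot $t$ is the smallest index with $b_t>0$.
\end{definition}

The quotas sum to $s\ge m_2$, so all goods of type~2 are taken. Agents before
the pivot take nothing, and agents after it fill their quotas.

\begin{definition}[Demand]
Agent $i$ is \emph{short} at stage $s$ if $b_i<d$. The \emph{rate} $w$ is the
largest ratio $r_i$ of a short agent, or $0$ if nobody is short. The
\emph{compensation} of agent $i$ and the \emph{demand} of the stage are
\[
c_i=\lceil w\,(d-b_i)^+\rceil,\qquad D(s)=\sum_{i=1}^n c_i.
\]
Stage $s$ is \emph{crossing} if $D(s)\le m_1<D(s+1)$.
\end{definition}

\paragraph{Completion.}
Every stage whose demand can be met gives an allocation.

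\begin{definition}[Completion]
If $D(s)\le m_1$, the \emph{completion} of stage $s$ is obtained as follows.
\begin{enumerate}
\item Give each agent $i$ the bundle $(c_i,b_i)$.
\item (Water filling.) Hand out the other $m_1-D(s)$ goods of type~1 one by
one, each to an agent whose current bundle has the lowest price. Break ties by
smallest index.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fill}
If $D(s)\le m_1$, the completion $X$ of stage $s$ satisfies, for all agents
$i,j$,
\begin{align}
v_i(X_i)&\ge r_i\,d,\label{eq:floor}\\
p(X_i)&\ge p(X_j)-1\quad\text{whenever } a_j>0.\label{eq:level}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:crossing}
At a crossing stage, $r_t\ge1$ and the completion is proper with pivot $t$.
\end{lemma}

\section{The Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} finds a crossing stage and completes it.

\begin{algorithm}[ht]
$s\gets m_2$ and $u\gets n(m+1)$\;
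\While{$u-s>1$}{
  $h\gets\lfloor(s+u)/2\rfloor$\;
  \leIf{$D(h)\le m_1$}{$s\gets h$}{$u\gets h$}
}
\Return{the completion of stage $s$}\;
\caption{An EFX and PO allocation for a preprocessed input.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For two types of goods and positive additive valuations, an EFX and PO
allocation exists and can be computed in $\Oh(n\log n+\log m)$ time. If the
agents are given sorted by $v_{i,2}/v_{i,1}$, then $\Oh(\log n+\log m)$ time
suffices, with the output described by at most five blocks of consecutive
agents holding equal bundles.
\end{theorem}

\begin{proof}
\textbf{A crossing stage is found.}
At stage $m_2$ every quota is filled, so the demand is $0$. At stage $n(m+1)$
we have $d=m+1$, everybody is short and $w=r_n\ge1$, so the demand is at least
$d-m_2>m_1$. Thus $D(s)\le m_1<D(u)$ holds initially, and the loop preserves
it. After $\Oh(\log n+\log m)$ iterations $u=s+1$, so stage $s$ is crossing.
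No monotonicity of $D$ is needed.

\medskip\noindent\textbf{Its completion $X$ is EFX and PO.}
By Lemma~\ref{lem:crossing}, $X$ is proper, so it is PO by
Lemma~\ref{lem:price}. Take agents $i,j$ and a good $g$ in $X_j$.

If $a_j=0$, then $X_j\setminus g$ consists of at most $d$ goods of type~2, and
\eqref{eq:floor} gives $v_i(X_j\setminus g)\le v_i(X_i)$.

If $a_j>0$, note that $g$ has price at least $1$, since $r_t\ge1$. By
\eqref{eq:level}, $p(X_j\setminus g)\le p(X_j)-1\le p(X_i)$. The strict part of
Lemma~\ref{lem:price} then gives $v_i(X_j\setminus g)\le v_i(X_i)$.

\medskip\noindent\textbf{Running time.}
Sorting takes $\Oh(n\log n)$ time. On sorted input, binary search finds $n_1$
in $\Oh(\log n)$ time. To exchange the types, read the list backwards and
invert each ratio when it is accessed. It remains to compute a demand and a
completion in constant time.

At stage $s=dn+e$, the pivot is given by
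\[
n-t+1=
\begin{cases}
\lceil m_2/(d+1)\rceil & \text{if } m_2\le e(d+1),\\
e+\lceil (m_2-e(d+1))/d\rceil & \text{otherwise.}
\end{cases}
\]
(If $d=0$, then $e=s\ge m_2$ and the first line applies.) The agents form at
most four blocks on which $b_i$ is constant: those before the pivot, the pivot,
and those after it with quota $d$ or $d+1$ respectively. The rate is the ratio
of the last agent of the last short block, if there is one. So the
compensations and $D(s)$ take constant time.

For the completion, let $R=m_1-D(s)$ and $f_i=\lfloor p(c_i,b_i)\rfloor$.
Raising all prices to at least an integer $L$ takes $W(L)=\sum_i(L-f_i)^+$
goods. The function $W$ is piecewise linear with at most four breakpoints, so
we find the largest integer $L$ with $W(L)\le R$ in constant time. The first
$W(L)$ steps of water filling give $(L-f_i)^+$ goods to each agent $i$. Now
$R-W(L)$ goods remain, and a larger number of agents, namely $W(L+1)-W(L)$,
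have prices in $[L,L+1)$. Hence the remaining goods go to distinct agents, in
order of price and then of index. This can be done block by block, and it
splits at most one block.
\end{proof}

\section{Pareto Optimality of Proper Allocations}\label{sec:po}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let $Z=(a,b)$. If $i>t$ and $b>b_i$, then
$p(Z)\ge r_t+r_tb_i>a_i+r_tb_i=p(X_i)$, and both implications hold. In all
other cases they follow from the identity
\[
p(Z)-p(X_i)=\bigl(v_i(Z)-v_i(X_i)\bigr)+(r_t-r_i)(b-b_i),
\]
whose last term is nonnegative. Indeed, for $i<t$ both factors are nonnegative
because $b_i=0$, for $i=t$ the first is zero, and for $i>t$ both are
nonpositive.

An allocation dominating $X$ would therefore have a strictly larger total
price. But every allocation has total price $m_1+r_tm_2$.
\end{proof}

\section{Water Filling}\label{sec:fill}

\begin{proof}[Proof of Lemma~\ref{lem:fill}]
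An agent who is not short has $b_i\ge d$. A short agent has
$a_i\ge w(d-b_i)\ge r_i(d-b_i)$. This proves \eqref{eq:floor}.

We first check \eqref{eq:level} before water filling starts. Nobody after the
pivot is short, so $w\le r_t$. Thus every agent $i$ has
\[
p(c_i,b_i)\ge c_i+wb_i\ge wd.
\]
If $c_j>0$, then $j$ is short. Either $j<t$ and $b_j=0$, or $j=t$ and $w=r_t$.
In both cases
\[
p(c_j,b_j)=c_j+wb_j<wd+1.
\]
So \eqref{eq:level} holds at the start. Each step of water filling preserves
it, because no price decreases and the recipient's new price is the previous
minimum plus one.
\end{proof}

\section{Crossing Stages}\label{sec:crossing}

\begin{proof}[Proof of Lemma~\ref{lem:crossing}]
Let $s=dn+e$ be crossing, and mark the quantities of stage $s+1$ with a prime.
Throughout, $t$ is the pivot of stage $s$ and $r=r_t$. We claim that
\begin{equation}\label{eq:next}
b'_t\ge b_t-1,\qquad\text{and}\qquad d'\le b_j\le b'_j\quad\text{for all } j>t.
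\end{equation}
Passing to stage $s+1$ raises one quota by one. The quotas of the agents after
$t$ summed to $m_2-b_t$, so they now sum to at most $m_2-b_t+1\le m_2$. These
agents therefore still fill their quotas, and they leave at least $b_t-1$ goods
to agent $t$, whose quota is at least $b_t$. As for $d'\le b_j$, either $d'=d$,
or $e=n-1$ and every agent $j\ge2$ already had quota $d+1=d'$. This proves
\eqref{eq:next}.

By \eqref{eq:next}, nobody after $t$ is short at stage $s+1$. Hence $w'\le r$,
and
\begin{equation}\label{eq:demand}
m_1<D(s+1)\le\sum_{i\le t}\lceil r\,(d'-b'_i)^+\rceil.
\end{equation}

\medskip\noindent\textbf{The pivot has $r\ge1$.}
Suppose $r<1$, so that $t\le n_1$. Each term of the sum in \eqref{eq:demand} is
at most $d'$, so $m_1<n_1d'$. By \eqref{eq:next}, each of the last $n_2$ agents
holds at least $d'$ goods of type~2, so $n_2d'\le m_2$. Thus
$n_2m_1<n_1n_2d'\le n_1m_2$, contrary to \eqref{eq:orient}.

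\medskip\noindent\textbf{The completion is proper.}
We have $b_i=0$ for $i<t$ by the definition of the pivot. Suppose that
$a_j\ge r$ for some $j>t$, so that $a_j\ge\lceil r\rceil\ge1$. By
\eqref{eq:level} and \eqref{eq:next}, every agent $i$ satisfies
\[
a_i+rb_i\ \ge\ a_j-1+rb_j\ \ge\ rd'.
\]
Since $a_i$ is a nonnegative integer, $a_i\ge\lceil r(d'-b_i)^+\rceil$.
Counting the goods of type~1 held by agents $1,\dots,t$ and $j$ gives
\[
m_1\ \ge\ \lceil r\rceil+\sum_{i\le t}\lceil r\,(d'-b_i)^+\rceil
\ \ge\ \sum_{i\le t}\lceil r\,(d'-b'_i)^+\rceil.
\]
The second inequality uses $b'_i\ge0=b_i$ for $i<t$, the bound
$b'_t\ge b_t-1$, and $\lceil x\rceil+\lceil y\rceil\ge\lceil x+y\rceil$. This
contradicts \eqref{eq:demand}.
\end{proof}

\section{Conclusion}

For two types of positively valued goods, an EFX and PO allocation comes from
the two inequalities $D(s)\le m_1<D(s+1)$. The first lets us compensate every
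short agent. The second guarantees that water filling leaves the allocation
proper. Because the stages are indexed by one integer, the existence proof also
gives a running time logarithmic in $m$. It would be interesting to know
whether a similar test can answer the following question of \cite{DI}.

\begin{question}
Suppose that the valuations are positive and personalized bivalued, and that
the goods come in $k$ types with multiplicities written in binary. Can an EFX
and PO allocation be found in time polynomial in the input length?
\end{question}

\end{document}
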